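# An Information-theoretic Analysis of How Much Training Data Honeywords Need

Claude

*Autonomous unpublished manuscript*

**Abstract**—Honeywords are decoy passwords that expose the theft of a password file. Against an attacker who knows the password distribution, independently sampled honeywords are nearly flat only if the server has learned that distribution in total variation. A real attacker has to learn too. We determine how much training data the server needs against the strongest attacker who holds the generator and $N$ sample passwords.

Passwords are independent draws from an arbitrary distribution within Kullback–Leibler divergence $H$ of a public model. With $k$ sweetwords and independently sampled honeywords, the worst-case sample complexity of flatness $\epsilon$ is $\Theta(NH/d_k(\epsilon))$, where $d_k(\epsilon)$ is the binary divergence of $\epsilon$ from $1/k$. This holds for all $k\ge2$, $N\ge1$, $1/k<\epsilon\le3/4$ and $H\ge24+3\ln(k\epsilon)$. PCFG distributions already attain the lower bound.

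As $k\to\infty$ we obtain the exact value. Against the best generator trained on $m$ separate passwords, the worst-case fraction of $U$ accounts that are cracked is
$$\min\left\{1,\ \frac{(N+\frac{U-1}{2})H}{(m+1)\ln k}\right\}+o(1),$$
provided that $N+U$ and $H/\ln k$ tend to infinity and the attacker may fail $Uk^{-o(1)}$ times. For a single account, the lower bound also covers generators that derive honeywords from the real password. The results are information-theoretic, and we do not claim that the trainers are efficient.

## I. Introduction

Stolen password files are often exploited long before anyone notices the theft. Juels and Rivest [1] proposed to shorten this delay by storing each password among $k-1$ decoys, called *honeywords*. The $k$ stored strings are called *sweetwords*. A thief who logs in with a decoy reveals the breach.

The scheme is only as good as its decoys. These are usually sampled from a password probability model (PPM) trained on real passwords. They are attacked by statistical methods trained on other real passwords [2], [3]. Such experiments say nothing about attacks that have not been tried.

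Su, Cheng, Li and Wang [4] therefore analyzed an attacker who knows the true password distribution $P$. They derived formulas for the two standard metrics, *flatness* and *success-number*. They showed that near-optimal flatness requires the honeyword distribution $Q$ to be close to $P$ in total variation. In their experiments this took millions of training samples, even when $P$ belonged to the model class being trained. For human passwords no correct model class is known, so the necessary sample size is unknown too.

The discussion in [4] describes the game behind these questions: the server and the attacker each build an estimate from their own data. That paper sets the game aside in favor of the attacker who knows $P$. We study the game itself. *If the attacker has $N$ passwords and uses them optimally, how many does the server need?*

One might expect about $N$, since the server could then rehearse the attack. But the attacker moves second, and can examine the finished generator with fresh data. We show that moving second is worth a factor of order $H/d_k(\epsilon)$. Here $H$ bounds the excess log-loss of a public model. It never needs to exceed the logarithm of the size of the password space.

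The paper makes four contributions.

- **A Guarantee without a Model Class:** $NH/d_k(\epsilon)$ samples suffice for flatness $\epsilon$, and a similar bound holds for the success-number. This covers all attackers who share a prior with the server (Theorem 1). With no prior, it covers any given finite family of attackers, at an extra cost logarithmic in the size of the family (Theorem 2).

- **Tight Sample Complexity of Flatness:** For $1/k<\epsilon\le3/4$ and $H\ge24+3\ln(k\epsilon)$, no way of training a PPM improves this bound by more than an absolute constant, even on PCFG distributions (Theorem 3).

- **Exact Limit of Flatness and Success-number:** For large $k$, under the growth conditions in the abstract, the upper and lower bounds have the same leading constant (Theorem 4). The stolen file itself serves as training data. Each other account in it is worth half a sample to the attacker.

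- **Password-dependent Generators:** In the same limit and for a single account, the lower bound holds for every generator that computes honeywords from the real password (Theorem 5).

The upper bounds adapt known arguments. The main work is in the lower bounds, because a server may reuse its samples, memorize them, or hide part of what it has learned.

## II. Background

### A. Security Metrics

Each account has a list of $k$ sweetwords in random order. A separate honeychecker stores the position of the password. The attacker is assumed to recover all lists in plaintext.

*Flatness* is the probability of finding the password in one list with one guess. The *success-number* is the expected number of accounts cracked before the $t$-th failure, in a file of $U$ accounts. As in [4], the attacker has one guess per account.

### B. Honeyword Generation Techniques

A *PPM generator* draws honeywords independently from a trained distribution $Q$. Examples are the List, Markov and probabilistic context-free grammar (PCFG) models. A PCFG with a single syntax is a product distribution over tokens.

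A *password-dependent generator* takes the real password as an input. Examples are tweaking [1] and HoneyGen [5].

### C. Existing Theoretical Results

For the attacker who knows $P$, Su et al. [4] proved that the flatness $\epsilon$ satisfies
$$\tfrac1k\Delta_{TV}(P,Q)\le\epsilon-\tfrac1k\le\Delta_{TV}(P,Q).$$
Their study of sample size is experimental, apart from a missing-mass calculation for the List model.

Related games have been studied with a hidden generator. Axelrod et al. [6] consider a verifier who knows $P$, and ask what changes if it has only samples. Mor et al. [7] analyze an authentication game in which both sides have finitely many samples, and solve its Gaussian case.

We borrow four ideas.

1. Lemma 1 is the chain-rule argument behind information-theoretic de Finetti theorems [8], [9].
2. Theorem 2 uses defensive forecasting [10], [11]. See [12], [13] for related work on outcome indistinguishability.
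3. The construction in Section IV-B resembles random key predistribution [14].
4. The construction in Section V is built on Blom's key predistribution scheme [15].

The quadratic dependence on the advantage in Section IV-C parallels the sample overhead of smooth boosting [16]. Our proofs rely only on textbook inequalities and von Neumann's minimax theorem.

## III. Security against a Learning Attacker

### A. Definitions

Logarithms are natural, and $KL$ denotes Kullback–Leibler divergence.

**Definition 1.** A *setting of radius $H$* consists of a finite password space $\mathcal{PW}$, a public model $Q_0$ with full support, and a prior $\Pi$ on finitely many distributions $P$, each with $KL(P\|Q_0)\le H$.

The prior represents what both sides know before they see any data. When $Q_0$ is uniform and $H=\ln|\mathcal{PW}|$, every $P$ is allowed.

**Definition 2.** The game with parameters $(k,m,N,U,t)$ runs as follows.

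1. Draw $P\sim\Pi$. Then draw independent samples $S\sim P^m$ and $Y\sim P^N$.
2. A randomized *trainer* $\mathcal T$ maps $S$ to a distribution $Q$.
3. Each of $U$ accounts receives a fresh password from $P$ and $k-1$ independent honeywords from $Q$, in random order.
4. The attacker $\mathcal A$ receives $Q$, $Y$ and all lists. It repeatedly picks a new account, guesses a position, and learns whether the guess is right.
5. The game ends at the $t$-th failure or when no account is left. It outputs the number of successes.

The *minimax success-number* is
$$\lambda^*=\sup_{\text{settings of radius }H}\ \inf_{\mathcal T}\ \sup_{\mathcal A}\ \mathbb E[\text{output}].$$
So the attacker knows the setting and the trainer, and has unlimited computing power.

For $U=t=1$ this value is the *minimax flatness* $\epsilon^*$. The *sample complexity* $m^*(\epsilon)$ is the least $m$ with $\epsilon^*\le\epsilon$.

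Throughout the paper we write
$$n=N+\frac{U-1}{2},\qquad \psi(\alpha)=\ln\Big(1+\frac{e^\alpha-1}{k}\Big),\qquad d_k(\epsilon)=\sup_{\alpha\ge0}\,[\alpha\epsilon-\psi(\alpha)].$$
The function $d_k$ vanishes on $[0,1/k]$. On $[1/k,1]$ it is strictly increasing and equals
$$d_k(\epsilon)=\epsilon\ln(k\epsilon)+(1-\epsilon)\ln\frac{1-\epsilon}{1-1/k}.$$

### B. Upper Bound

A *bettor with $j$ samples* is a bounded positive function $b(Q,\mathbf y,x)$, with $\mathbf y\in\mathcal{PW}^j$, such that
$$\sum_xQ(x)\,b(Q,\mathbf y,x)\le1\quad\text{for all }Q,\mathbf y.$$
Its *gain* is $\mathbb E\ln b(Q,\mathbf Y,X)$, where $(\mathbf Y,X)$ are $j+1$ fresh draws from $P$.

**Lemma 1.** Let the trainer choose $\tau$ uniformly from $\{0,\dots,m\}$ and output the posterior predictive distribution given its first $\tau$ samples. Then every bettor with $j$ samples has gain at most $jH/(m+1)$.

*Proof.* Write $S^i=(S_1,\dots,S_i)$, and let $S_{m+1}$ be one more draw from $P$. Condition on $\tau=i$, $S^i$ and $\mathbf Y$. Gibbs' inequality bounds the mean of $\ln b$ by the divergence of the conditional law of $X$ from $Q$. This divergence has mean
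$$I(X;\mathbf Y\mid S^i)=I(S_{i+1};\mathbf Y\mid S^i).$$
By the chain rule, the sum over $i=0,\dots,m$ is
$$I(S^{m+1};\mathbf Y)\le I(P;\mathbf Y)\le\mathbb E\,KL(P^j\|Q_0^j)\le jH.\qquad\blacksquare$$

**Theorem 1.** For all parameters,
$$d_k(\lambda^*/U)\le\frac{nH}{m+1}.$$
In particular, $m^*(\epsilon)\le NH/d_k(\epsilon)$ for $1/k<\epsilon\le1$.

*Proof.* Use the trainer of Lemma 1. Fix $\alpha\ge0$ and an attacker with expected output $\lambda$. Let $g(Q,\mathbf y,x_1,\dots,x_U)$ be its expected output given $Q$, $Y=\mathbf y$ and the real passwords $x_1,\dots,x_U$.

Let $F_u$ be the average of $e^{\alpha g}$ over $x_{u+1},\dots,x_U$ drawn independently from $Q$.

If all real passwords are drawn from $Q$, the lists carry no information about their positions. Each guess then succeeds with probability $1/k$ given the past. Jensen's inequality therefore gives $F_0\le e^{U\psi(\alpha)}$.

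The ratio $b_u=F_u/F_{u-1}$ is a bettor on $x_u$, with the $N+u-1$ samples $(\mathbf y,x_1,\dots,x_{u-1})$. In the real game,
$$\alpha\lambda=\mathbb E\ln F_U\le U\psi(\alpha)+\sum_{u=1}^U\mathbb E\ln b_u.\tag{1}$$
By Lemma 1 the sum is at most $UnH/(m+1)$. Divide by $U$ and maximize over $\alpha$. ∎

**Example III.1.** Take $k=20$, and suppose that the public model is within $H=3$ of the truth. We have $d_{20}(0.2)\approx0.1398$ and $d_{20}(0.1)\approx0.02065$. So $22N$ training samples give flatness at most $0.2$, and $146N$ give flatness at most $0.1$. Neither figure depends on the support of $P$.

### C. Removing the Prior

Without a prior, some restriction on the attacker is necessary, since it could have $P$ built in. It is enough to fix a finite family of attackers before $P$ is chosen.

**Theorem 2.** Fix $Q_0$, a family of $R$ attackers, and $1/k<\epsilon<1$. Suppose that
$$(m+1)\,d_k(\epsilon)>nH+\ln(RU).$$
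Then one trainer holds the expected output to at most $\epsilon U$, for every attacker in the family and every $P$ with $KL(P\|Q_0)\le H$.

The proof is in Appendix A. The attackers in our lower bounds are fixed before the trainer and $P$ are chosen. Those bounds therefore apply to this formulation too, with $R=1$.

## IV. Sample Complexity of Flatness

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For all $k\ge2$, $N\ge1$, $1/k<\epsilon\le3/4$ and $H\ge24+3\ln(k\epsilon)$,
$$c_0\,\frac{NH}{d_k(\epsilon)}\ \le\ m^*(\epsilon)\ \le\ \frac{NH}{d_k(\epsilon)}.$$
The lower bound holds even if $Q_0$ is uniform and every $P$ is a PCFG with a single syntax.

The upper bound is Theorem 1. The rest of this section proves the lower bound. The trainer may output any distribution $Q$, not necessarily a PCFG.

### A. The Hard Models

Put $\gamma=k\epsilon-1$. Applying $a\ln(a/b)\ge a-b$ to the second term of $d_k$ gives
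$$k\,d_k(\epsilon)\ge(1+\gamma)\ln(1+\gamma)-\gamma.$$
Hence, for an absolute constant $c_1>0$,
$$d_k(\epsilon)\ge\begin{cases}c_1\,\epsilon\ln(2k\epsilon),&\gamma\ge1/50,\\[2pt] \gamma^2/(3k),&\gamma<1/50.\end{cases}\tag{2}$$

In both cases a password consists of $r$ independent tokens, one in each *slot*. Each token includes a uniform *cell* $c\in[B]$. The rest of the token depends on a secret attached to that slot and cell. Under $\Pi$ the secrets are independent and uniform. We write $Q_j$ for the marginal of $Q$ in slot $j$.

A slot of a password is *linked* if some sample in $Y$ has the same cell in that slot. The cells in $Y$ are uniform and independent of the secrets and of $Q$. So the law of the set of linked slots does not depend on the password, the secrets or $Q$.

### B. Large Advantage

Assume $\gamma\ge1/50$. Set
$$q=\lceil2400k\epsilon\rceil,\qquad r=\lfloor H/\ln q\rfloor\ge3,\qquad B=\lfloor rN/(3\epsilon)\rfloor.$$
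Then $3\epsilon\le rN/B\le6\epsilon$. The token in slot $j$ is $(c,\theta_{j,c})$, with secret $\theta_{j,c}\in[q]$. Thus $KL(P\|Q_0)=r\ln q\le H$.

Suppose $m\le B/20$. Call a token in slot $j$ *light* if its $Q_j$-probability is at most $20/(qB)$. Let $A$ be the set of passwords that have, in some slot, a light token which also occurs in that slot of $Y$. The attacker guesses a sweetword in $A$ if there is one.

*Honeywords rarely lie in $A$.* For every $Y$,
$$Q(A)\le rN\cdot\frac{20}{qB}\le\frac1{20k}.$$
So, given $Q$, $Y$ and the real password, all honeywords avoid $A$ with probability at least $0.95$.

*The real password often lies in $A$.* Consider its token in a fixed slot. The cell of this token occurs in that slot of $S$ with probability at most $m/B\le1/20$. The secret of any other cell is uniform given $S$ and $Q$. At most $qB/20$ tokens are not light. Hence the real token is light with probability at least $0.9$.

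Some slot is linked with probability
$$1-(1-1/B)^{rN}\ge1-e^{-3\epsilon}\ge1.19\,\epsilon,$$
where the last step uses concavity and $\epsilon\le3/4$. The real token in the first linked slot occurs in $Y$. The choice of this slot is independent of which real tokens are light.

The attacker therefore wins with probability at least $0.95\cdot0.9\cdot1.19\,\epsilon>1.01\,\epsilon$, against every trainer. Hence
$$m^*(\epsilon)>\frac B{20}\ge\frac{NH}{240\,\epsilon\ln q}.$$
Since $\ln q=O(\ln(2k\epsilon))$, this case follows from (2).

### C. Small Advantage

Assume $\gamma<1/50$. Exact matches no longer give enough. We let each token carry one secret bit exactly and many secret bits faintly. Set
$$r=\lfloor H/2\rfloor,\qquad B=2rNk,\qquad D=\lfloor(50\gamma)^{-2}\rfloor,\qquad\beta=D^{-1/2}.$$
Then $50\gamma\le\beta\le1$.

The secret of slot $j$ and cell $c$ is a vector $\theta_{j,c}\in\{\pm1\}^D$. A token is $(c,i,z,w)$, where:

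- $i$ is uniform in $[D]$;
- $z=\theta_{j,c,i}$;
- $w\in\{\pm1\}^D$ has independent coordinates and mean $\beta\theta_{j,c}$.

The divergence of one token from uniform is at most $\ln2+D\beta^2\le2$. So $KL(P\|Q_0)\le H$.

Suppose $m\le BD/64$. Call $(c,i)$ *light* in slot $j$ if $Q_j(c,i)\le2/(BD)$. For a linked slot, let $w'$ be the vector in the first token of $Y$ with the same slot and cell. The slot *passes* if $(c,i)$ is light and $z=w'_i$.

Let $A$ be the set of passwords that have exactly one linked slot, and whose linked slot passes. For every $Y$,
$$Q(A)\le rN\cdot\frac2B=\frac1k.$$

*Step 1: the guessing rule.* Consider the rule that guesses uniformly among the sweetwords in $A$, or among all sweetwords if none is in $A$. Given $P$, $Q$ and $Y$, its success probability is affine in $P(A)$, and equals $1/k$ when $P(A)=Q(A)$. Writing $a=Q(A)$, the slope is
$$\chi=\mathbb E\,\frac1{1+\mathrm{Bin}(k-1,a)}-\frac{(1-a)^{k-1}}k\ \ge\ (1-a)^{k-1}\Big(1-\frac1k\Big)\ \ge\ \frac14.$$
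The attacker can compute $\chi$. It uses this rule with probability $1/(4\chi)$ and guesses uniformly otherwise. It then wins with probability exactly
$$\frac1k+\frac14\,\mathbb E[P(A)-Q(A)].\tag{3}$$

*Step 2: reduction to one slot.* Let $\omega$ be the probability that exactly one slot is linked. Then
$$\omega\ge\Pr[\mathrm{Bin}(rN,1/B)=1]\ge\frac3{8k}.$$
Fix the secrets and $Q$. For any password $x$,
$$\Pr_Y[x\in A]=\frac\omega r\sum_{j=1}^r\phi_j(x),\qquad\phi_j(x)=\mathbf 1\{(c,i)\text{ light}\}\,\frac{1+\beta z\theta_{j,c,i}}2,$$
where $(c,i,z,w)$ is the $j$-th token of $x$.

Let $\pi$ and $\pi'$ be the masses of the non-light pairs under the uniform law and under $Q_j$. Then $\pi'\ge2\pi\ge(1+\beta)\pi$. Define
$$\kappa_j=\sum_{(c,i)\text{ light}}\ \sum_zQ_j(c,i,z)\,z\,\theta_{j,c,i}.$$
We obtain
$$\mathbb E_P\phi_j-\mathbb E_Q\phi_j=\frac{(1-\pi)(1+\beta)-(1-\pi')-\beta\kappa_j}{2}\ge\frac\beta2(1-\kappa_j).\tag{4}$$

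*Step 3: the trainer cannot predict the secret bits.* The bits $\theta_{j,c,i}$ are independent. Each training token in slot $j$ has divergence at most $2$ from uniform, and the other slots are independent of slot $j$. Therefore
$$\sum_{c,i}I(\theta_{j,c,i};S)\le I(\theta_j;S)\le2m.$$
Let $\hat\theta_{c,i}=\mathbb E[\theta_{j,c,i}\mid S]$. Pinsker's inequality gives $\mathbb E\sum_{c,i}\hat\theta_{c,i}^2\le4m$. Given $S$, the model $Q$ is independent of the secrets. By Cauchy–Schwarz,
$$\mathbb E\kappa_j\le\frac2{BD}\,\mathbb E\sum_{c,i}|\hat\theta_{c,i}|\le4\sqrt{\frac m{BD}}\le\frac12.$$

By (3) and (4), the attacker wins with probability at least
$$\frac1k+\frac14\cdot\frac3{8k}\cdot\frac\beta4\ \ge\ \frac1k+\frac{150}{128}\cdot\frac\gamma k\ >\ \epsilon.$$
Hence $m^*(\epsilon)>BD/64=\Omega(NHk/\gamma^2)$. Together with (2), this completes the proof of Theorem 3. ∎

## V. Exact Limit of Flatness and Success-number

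### A. Main Result

**Theorem 4.** Let $k\to\infty$, and let $m,N,H$ and $1\le t\le U$ depend on $k$. Assume
$$n\to\infty,\qquad\frac H{\ln k}\to\infty,\qquad\ln\frac Ut=o(\ln k),\qquad\frac{nH}{(m+1)\ln k}\to\mu\in[0,\infty].$$
Then $\lambda^*/U\to\min\{1,\mu\}$. In particular, for $U=1$ the minimax flatness tends to $\min\{1,\mu\}$.

The upper bound follows from Theorem 1 and the inequality $d_k(\epsilon)\ge\epsilon\ln k-\ln2$. We describe the hard setting here and analyze it in Appendix B.

Fix a public table of vectors $h_1,\dots,h_L\in\mathbb F_q^r$. The password space has two parts:

- at least $k$ *plain* words;
- the *coded* words $(c,a,v)$, with cell $c\in[B]$, label $a\in[L]$ and $v\in\mathbb F_q^r$.

The model $Q_0$ spreads mass $1-\eta$ uniformly over the plain words and mass $\eta$ uniformly over the coded words.

The secrets are independent uniform symmetric matrices $M_c\in\mathbb F_q^{r\times r}$. A coded word is *valid* if $v=M_ch_a$. The distribution $P$ equals $Q_0$ on plain words and spreads mass $\eta$ uniformly over the $BL$ valid words. Thus
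$$KL(P\|Q_0)=\eta r\ln q.$$

Two words $(c,a,v)$ and $(c,a',v')$ in the same cell *agree* if
$$h_{a'}\cdot v=h_a\cdot v'.$$
Valid words agree because $M_c$ is symmetric. This is Blom's shared key [15].

A single valid word gives the attacker a test that an invalid word passes with probability about $1/q$. The server needs nearly $r$ valid words from a cell before it can produce a new one. Moreover, real passwords in different accounts agree with each other, so the attacker can find them even when $N=0$.

For passwords of a fixed length, the construction locates the point at which security collapses.

**Corollary 1.** Restrict the settings to $\mathcal{PW}=\{0,1\}^\ell$, with $Q_0$ uniform and $H=\ell\ln2$. Assume the hypotheses of Theorem 4 and $\ln n=o(\ell)$. The minimax cracked fraction tends to $1$ if $\mu>1$, and is at most $\mu+o(1)$ if $\mu<1$. The threshold is thus $m\sim n\ell/\log_2k$.

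The proof is in Appendix B-E.

### B. Password-dependent Generators

Now let the trainer output an arbitrary randomized map $G$ from a password to $k-1$ honeywords. The attacker receives $G$ in place of $Q$, and wins if it names the real password.

**Theorem 5.** Let $U=1$, with the other parameters as in Theorem 4. There are settings of radius $H$ in which both of the following hold.

1. A generator that knows $P$ can produce $k$ distinct sweetwords with flatness $1/k$.
2. Against every password-dependent generator trained on $m$ samples, an attacker with $N$ samples wins with probability at least $\min\{1,\mu\}-o(1)$.

The first statement shows that the failure comes from a lack of data, and not from weak passwords. The proof is in Appendix C.

## VI. Discussion and Limitations

### A. Interpretation

The sample sizes reported in [4] measure the cost of learning $P$. Against an attacker with limited data, the server can be secure without learning $P$. What it needs in the worst case is a fixed multiple of the attacker's data.

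Our results give three further lessons.

- A better public model is worth as much as more data, since the bounds depend on $H$ and $m$ through $H/(m+1)$.
- More honeywords are a poor substitute for data. In the regime of Theorem 4 with $\mu<1$, halving the cracked fraction takes either twice the training set or $k^2$ sweetwords.
- Evaluating lists one at a time can miss the best attack. With $N=0$, flatness $1/k$ is attainable without training. Yet an attacker who sees the whole file may crack almost every account.

### B. Limitations of the Bounds

The lower bounds are worst-case statements, and the constant $c_0$ from our proof is very small. Human passwords may be easier to protect. The trainers of Theorems 1 and 2 need not be efficient.

We do not determine the leading constant for fixed $k$. We treat password-dependent generators only for one account and large $k$.

### C. Limitations of the Model

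Users are independent and identically distributed. The attacker has no personal information about them, which is known to matter in practice [3], [17].

As in the calculations of [4], a honeyword that happens to equal the password counts as a honeyword in Theorems 1–4. Counting it as a success raises flatness by at most the probability of such a collision.

Finally, the training passwords are separate from the protected ones. The lower bounds need this assumption. If $k$ accounts share a list made of their own passwords, in the spirit of Erguler [18], all positions are equally likely without any training. Such schemes make the lists dependent and lie outside the model of [4].

## VII. Conclusion

We analyzed honeyword generation as a contest between two learners. In the parameter range of Theorem 3, a PPM generator needs $\Theta(H/d_k(\epsilon))$ training passwords for each password the attacker holds, in the worst case. In the large-$k$ regime of Theorem 4, we found the exact limits of both flatness and success-number. These results connect honeyword security to the data held by each side, without assuming that passwords follow a particular model.

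## References

[1] A. Juels and R. L. Rivest, "Honeywords: Making password-cracking detectable," ACM CCS, 2013.

[2] D. Wang, H. Cheng, P. Wang, J. Yan, and X. Huang, "A security analysis of honeywords," NDSS, 2018.

[3] D. Wang, Y. Zou, Q. Dong, Y. Song, and X. Huang, "How to attack and generate honeywords," IEEE S&P, 2022.

[4] P. Su, H. Cheng, W. Li, and P. Wang, "An information-theoretic security analysis of honeyword," arXiv:2311.10960.

[5] A. Dionysiou, V. Vassiliades, and E. Athanasopoulos, "HoneyGen: Generating honeywords using representation learning," ACM AsiaCCS, 2021.

[6] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," ICML, 2020.

[7] R. Mor, E. Peterfreund, M. Gavish, and A. Globerson, "Optimal strategies against generative attacks," ICLR, 2020.

[8] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," Comm. Math. Phys., vol. 353, 2017.

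[9] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," arXiv:2304.05360.

[10] A. Sandroni, "The reproducible properties of correct forecasts," Int. J. Game Theory, vol. 32, 2003.

[11] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," AISTATS, 2005.

[12] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Outcome indistinguishability," STOC, 2021.

[13] G. Farina and J. C. Perdomo, "Defensive generation," arXiv:2602.21390.

[14] L. Eschenauer and V. D. Gligor, "A key-management scheme for distributed sensor networks," ACM CCS, 2002.

[15] R. Blom, "An optimal class of symmetric key generation systems," EUROCRYPT, 1984.

[16] G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan, "The sample complexity of smooth boosting and the tightness of the hardcore theorem," FOCS, 2024.

[17] Z. Huang, L. Bauer, and M. K. Reiter, "The impact of exposed passwords on honeyword efficacy," USENIX Security, 2024.

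[18] I. Erguler, "Achieving flatness: Selecting the honeywords from existing user passwords," IEEE Trans. Dependable Secure Comput., vol. 13, 2016.

## Appendix A: Proof of Theorem 2

Choose $\alpha>0$ with $d_k(\epsilon)=\alpha\epsilon-\psi(\alpha)$. The proof of Theorem 1 attaches $U$ bettors to each attacker. This gives $RU$ bettors, each bounded by $e^{\alpha U}$.

Fix $\xi>0$. Choose a finite set $\mathcal G$ of distributions such that every distribution is within $\ell_1$-distance $\xi e^{-\alpha U}$ of $\mathcal G$.

For each bettor $b$ with $j$ samples and each $\mathbf y\in\mathcal{PW}^j$, give the pair $(b,\mathbf y)$ the initial weight $Q_0^j(\mathbf y)/(RU)$. These weights sum to one.

In round $i=0,\dots,m$, let $f_i(Q,x)$ be the average of $b(Q,\mathbf y,x)$ under the current weights. For any law $\nu$ of $x$, the nearest $Q\in\mathcal G$ satisfies $\mathbb E_\nu f_i(Q,x)\le1+\xi$. By the minimax theorem, there is a random $Q^{(i)}\in\mathcal G$ with
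$$\mathbb E f_i(Q^{(i)},x)\le1+\xi\quad\text{for every }x.$$
Draw $Q^{(i)}$, read $S_{i+1}$, and multiply each weight by $b(Q^{(i)},\mathbf y,S_{i+1})$.

The trainer outputs $Q^{(\tau)}$ for a uniform $\tau\in\{0,\dots,m\}$. The sample $S_{m+1}$ is used only in the analysis.

The final total weight $\Omega$ has mean at most $(1+\xi)^{m+1}$. Hence $\mathbb E\ln\Omega\le(m+1)\xi$. For each bettor $b$ with $j$ samples, Jensen's inequality gives
$$\ln\Omega\ge\sum_{\mathbf y}P^j(\mathbf y)\sum_{i=0}^m\ln b(Q^{(i)},\mathbf y,S_{i+1})-j\,KL(P\|Q_0)-\ln(RU).$$
The sample $S_{i+1}$ is independent of $Q^{(i)}$. Taking expectations, the gain of $b$ is at most
$$\frac{jH+\ln(RU)}{m+1}+\xi.$$

Substituting into (1) yields
$$\alpha\frac\lambda U-\psi(\alpha)\le\frac{nH+\ln(RU)}{m+1}+\xi.$$
For small $\xi$ the right side is below $\alpha\epsilon-\psi(\alpha)$. Hence $\lambda<\epsilon U$. ∎

## Appendix B: Proof of Theorem 4

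### A. Parameters

We may assume $\mu>0$. Fix $0<\eta<\min\{1,\mu\}$ and $0<\delta<1/10$ with
$$\eta(1+2\delta)<\mu(1-2\delta)^2.$$
Constants in $O(\cdot)$ may depend on $\eta$ and $\delta$. All estimates are uniform over trainers.

Put $\Lambda=\delta^{-3}$ and $B=\lceil\eta n/\Lambda\rceil$. Define
$$\sigma=\Big\lfloor\Big(\frac{\eta N}B-\delta\Lambda\Big)_+\Big\rfloor,\qquad s=1+\Big\lfloor\Big(\frac{\eta(U-1)}B-\delta\Lambda\Big)_+\Big\rfloor.$$
The quantities $\sigma$, $s$ and $U/B$ are bounded. Since $\eta n/B\to\Lambda$, for large $k$ we have
$$\sigma+\frac{s-1}2\ge(1-2\delta)\Lambda.$$

Let $q$ be the least power of two with $q^{(1-2\delta)\Lambda}\ge k^{1+2\delta}$. Then
$$q^{\sigma+(s-1)/2}\ge k^{1+2\delta},\qquad\ln q\sim\frac{(1+2\delta)\ln k}{(1-2\delta)\Lambda}.\tag{5}$$

Finally, set $r=\lfloor H/(\eta\ln q)\rfloor$ and $L=rq^{\sigma+s}$. The setting has radius $H$, and $r\to\infty$. By the choice of $\delta$, the expected number of training samples in a cell is eventually
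$$\frac{\eta m}B\le\frac{m\Lambda}n\le(1-2\delta)r.\tag{6}$$

We draw $h_1,\dots,h_L$ independently and uniformly, and allow the trainer to depend on this table. A lower bound on the average over tables then gives one table for which the bound holds against all trainers.

### B. What the Trainer Knows

Let $V_c$ be the span of the vectors $h_a$ over the labels of the training samples in cell $c$. Call the cell *crowded* if it has more than $(1-\delta)r$ training samples. Call a pair $(c,a)$, and any word that carries it, *exposed* if $c$ is crowded or $h_a\in V_c$.

**Lemma 2.** Let $M$ be a uniform symmetric matrix, $V$ a subspace of dimension $d$, and $h\notin V$. Given the values of $M$ on $V$, the vector $Mh$ takes any fixed value with probability at most $q^{d-r}$.

*Proof.* Choose a basis whose first $d$ vectors span $V$ and whose next vector is $h$. In this basis, the matrix of the bilinear form is again uniform and symmetric. The conditioning fixes its first $d$ rows and columns. The last $r-d$ entries of column $d+1$ remain independent and uniform. ∎

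Given the table and $S$, the secrets are uniform subject to their values on the spaces $V_c$. So an unexposed word chosen by the trainer is valid with probability at most $q^{-\delta r}$.

Call the table *balanced* if every nonzero vector is orthogonal to at most $2L/q$ of the $h_a$.

An invalid word $(c,a,v)$ agrees with the valid word of label $a'$ exactly when $h_{a'}\cdot(v-M_ch_a)=0$. Hence, for a balanced table,
$$\Pr[\text{a fixed invalid word agrees with $j$ independent uniform valid words of its cell}]\le(2/q)^j.\tag{7}$$

**Lemma 3.** Let $(c,a_0)$ be uniform and independent of the table and $S$. With probability $1-o(1)$, the following event $\mathcal E$ holds:

- the table is balanced;
- $(c,a_0)$ is not exposed;
- the only labels $a$ with $h_a\in V_c+\langle h_{a_0}\rangle$ are $a_0$ and the training labels of cell $c$.

*Proof.* By Chernoff's bound, the table is unbalanced with probability at most $q^re^{-L/(3q)}$. This tends to zero because $L/q\ge rq^2$.

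By (6) and Chebyshev's inequality, $c$ is crowded with probability at most $1/(\delta^2r)$. Suppose it is not crowded. Then $a_0$ is a training label of $c$ with probability at most $r/L$. If it is not a training label, $h_{a_0}\in V_c$ has probability at most $q^{-\delta r}$.

The vector of each remaining label is independent of $V_c+\langle h_{a_0}\rangle$. So some such vector lies in that space with probability at most $Lq^{1-\delta r}=o(1)$. ∎

### C. The Attack

Call a word *light* if its $Q$-probability is at most $q/(BL)$.

Consider a cell $c$ that contains at least $\sigma$ samples of $Y$, and let $Y_c$ be the first $\sigma$ of them. For a collection $K$ of words of this cell, let $\Gamma_c(K)$ be the set of light words of the cell that agree with all of $Y_c$ and $K$. Call $K$ *selective* if
$$Q(\Gamma_c(K))\le\frac{k^\delta}B\,q^{-\sigma-|K|},$$
where $|K|$ counts words with multiplicity.

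A *certificate* consists of $s$ sweetwords of one such cell, taken from distinct accounts, with the following property. For every member $x$ and every subcollection $K$ of the other members, $K$ is selective and $x\in\Gamma_c(K)$.

The attacker can find all certificates from its input and the table. It first attacks every account that has a sweetword in some certificate, and guesses such a sweetword.

### D. Analysis

*Honeywords are rarely certified.* Condition on the table, $P$, $Q$ and $Y$. Before shuffling, all sweetwords are independent.

Fix a cell and $1\le f\le s$. There are at most $U^{s-f}(kU)^f$ ways to choose $s-f$ real passwords and $f$ honeywords. Reveal the real passwords first. Each lies in the cell with probability at most $1/B$.

Then reveal the honeywords one at a time. In a certificate, the $j$ predecessors of a honeyword form a selective collection $K$, and the honeyword lies in $\Gamma_c(K)$. This has conditional probability at most $k^\delta q^{-\sigma-j}/B$.

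The values $j=s-f,\dots,s-1$ have average at least $(s-1)/2$. By (5), the expected number of certificates in this cell with $f$ honeywords is at most
$$\Big(\frac UB\Big)^s\Big(k^{1+\delta}q^{-\sigma-(s-1)/2}\Big)^f\le\Big(\frac UB\Big)^sk^{-\delta}.$$

Let $\Phi$ be the number of accounts with a certified honeyword. Summing over $f$ and the $B$ cells gives
$$\mathbb E\Phi=O(Uk^{-\delta})=o(t).\tag{8}$$

*Coded passwords are usually certified.* Suppose that the password of a fixed account is coded, with cell $c$.

The number of samples of $Y$ in $c$ is binomial with mean at most $\Lambda$. The number of other real passwords in $c$ is binomial with mean at most $2\Lambda$. By Chebyshev's inequality, these numbers reach $\sigma$ and $s-1$ respectively, except with probability at most $3\delta$.

Assume that they do, and condition on which samples and accounts share the cell. The cell $c$ and the labels of these words remain uniform and mutually independent. They are also independent of the table, $P$, $S$ and $Q$.

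Take the fixed password together with the first $s-1$ other real passwords in $c$. We show that they form a certificate with probability $1-o(1)$. They are valid, so they agree with each other and with $Y_c$. At most $BL/q$ words are not light, so each of them is light with probability at least $1-1/q$.

It remains to check selectivity. Fix a proper subcollection $K$. On the event $\mathcal E$, split $\Gamma_c(K)$ into three parts.

1. *Invalid words.* The mean $Q$-mass of the random cell $c$ is at most $1/B$. By (7), this part contributes at most $(2/q)^{\sigma+|K|}/B$ in expectation.
2. *Valid unexposed words.* By Lemma 2, this part contributes at most $q^{-\delta r}/B$ in expectation.
3. *Valid exposed words.* On $\mathcal E$ these are training samples, and there are at most $r$ of them. Only light words belong to $\Gamma_c(K)$. So this part contributes at most $rq/(BL)=q^{1-\sigma-s}/B$.

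Since $|K|\le s-1$, it follows that
$$\mathbb E\big[Q(\Gamma_c(K))\,\mathbf 1_{\mathcal E}\big]=O\big(q^{-\sigma-|K|}/B\big).$$
By Markov's inequality and Lemma 3, $K$ is selective with probability $1-o(1)$. There are at most $2^s$ choices of $K$, so the $s$ passwords form a certificate with probability $1-o(1)$.

*Counting successes.* The expected number of certified real passwords is at least $(\eta(1-3\delta)-o(1))U$. By (8), $\Phi<t$ with probability $1-o(1)$. In that case the attacker completes all its planned guesses. It cracks every account whose real password is certified, with at most $\Phi$ exceptions. Therefore
$$\liminf\lambda^*/U\ge\eta(1-3\delta).$$
Let $\delta\to0$, and then let $\eta\to\min\{1,\mu\}$. ∎

### E. Proof of Corollary 1

The upper bound follows from Theorem 1.

For $\mu>1$, take $\eta\in(1/\mu,1)$ and run the construction with $\eta^2H$ in place of $H$. This is allowed because $\eta<\eta^2\mu$. The logarithm of the number of coded words is
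$$\ln B+\ln L+r\ln q\le\eta\ell\ln2+o(\ell).$$
So the coded words fit into $\{0,1\}^\ell$, and we let the remaining strings be plain.

The game does not involve $Q_0$, and every distribution on $\{0,1\}^\ell$ is within divergence $H$ of uniform. The resulting prior is therefore allowed in the corollary. Let $\delta\to0$ and then $\eta\to1$. ∎

## Appendix C: Proof of Theorem 5

If $\mu=0$, take $P=Q_0$ uniform on $k$ words. Otherwise use the setting of Appendix B. Here $s=1$, so (5) gives $q^\sigma\ge k^{1+2\delta}$.

The distribution $P$ is uniform on each of two sets of at least $k$ words. A generator that knows $P$ can choose $k-1$ distinct other words uniformly from the set that contains the password. This proves the first statement.

For the second, let $x_0$ be the real password and $W$ its list. Write $G(W\mid x)$ for the probability that password $x$ produces the list $W$.

Call a coded sweetword a *candidate* if its cell $c$ contains at least $\sigma$ samples of $Y$ and it agrees with $Y_c$. The attacker names a candidate $x$ that maximizes $G(W\mid x)$.

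The password $x_0$ is a candidate with probability at least $\eta(1-\delta)$. We bound the ways in which the attacker can then fail. Let $Z$ be the set of exposed valid words. Lemma 3 gives
$$\Pr[x_0\in Z]=\mathbb EP(Z)=o(1).$$

*An invalid word is a candidate.* Given the table and $P$, the list is independent of $Y$. By (7), this event has probability at most $k(2/q)^\sigma+o(1)=o(1)$.

*The password is coded and the list contains a valid word outside $Z\cup\{x_0\}$.* Condition on the table, $S$, $x_0$ and $W$, and assume that $\mathcal E$ holds for $x_0$. The secrets are uniform subject to $S$ and $x_0$.

A word other than $x_0$ with the same cell and label is invalid. Any other unexposed word has its label vector outside the subspace on which the matrix of its cell is known. That subspace has dimension at most $(1-\delta)r+1$. By Lemma 2, some such word of $W$ is valid with probability at most $kq^{1-\delta r}=o(1)$.

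*An exposed word wins the comparison.* Outside the events above, $x_0$ is the only valid word of $W$ not in $Z$. Failure then requires some $x\in Z$ with $G(W\mid x)\ge G(W\mid x_0)$.

Fix the table, $P$, $S$ and $G$. Each list of this kind determines $x_0$, and each valid word has probability $\eta/(BL)$. So this event has conditional probability at most
$$\sum_W\frac\eta{BL}\sum_{x\in Z}G(W\mid x)=\frac{\eta|Z|}{BL}=P(Z),$$
whose mean is $o(1)$.

The attacker thus wins with probability at least $\eta(1-\delta)-o(1)$. Fix a table by averaging, as in Appendix B. Letting $\delta\to0$ and $\eta\to\min\{1,\mu\}$ slowly enough with $k$ completes the proof. ∎
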